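# One Hard Segmentation for All Bounded Linear Decision Problems: An Approximate Minimax Theorem for Every Population

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard segmentation gives a solver one weight vector per segment, and it is often fixed before the solver's feasible set is known. We study what this ignorance costs in decision regret. The weights are blends of $K$ experts, the blend proportions have an arbitrary known distribution, scores are bounded by one, and decision factors do not depend on the context.

We prove an approximate minimax theorem that holds population by population. Suppose that each decision problem has its own $M$-segment solution with regret at most $\varepsilon$. Then a *single* segmentation with $2M$ segments has regret $O(K\varepsilon\log(2/\varepsilon))$ for all experts and all feasible sets at once. With $(1+\theta)M$ segments the bound grows by a factor of order $1/\theta$, and a loss of that order is unavoidable. With $O(M\log(2/\varepsilon))$ segments, the routing rule can be linear in the blend proportions. No density, smoothness or margin condition is needed.

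For finite populations, a deterministic algorithm finds $2M$ segments with regret $O(K^3\varepsilon\log^2(2/\varepsilon))$, in time polynomial in the input size and $1/\varepsilon$. The proofs construct a feasible set with as large a volume of near-optimal decisions as possible, and show that contexts it cannot tell apart can be merged in every other problem.

## 1 Introduction

Many decision systems divide a population into a few segments and run a constrained optimizer once for each. Segments tend to outlive the problem they were built for. Inventories, budgets and weight estimates change while the segments stay. This raises a basic question: *how much is lost by choosing the segments before knowing the decision problem?*

Hu and Ahn (2026) model context-specific decision weights as a soft blend
$$
w^\star(x)=\sum_{k=1}^K\alpha_k(x)\beta_k ,
$$
and ask that learned weights be ready for use by a downstream solver. They prove that hard segmentation has an approximation floor in squared weight error when contexts are uniform on an interval. Their main evaluation criterion, however, is decision regret, and for regret there are two floors.

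- The *tailored* floor $T(M)$ is the regret on the hardest decision problem when $M$ segments may be redesigned for each problem.
- The *universal* floor $U(M)$ is the worst-case regret when the same $M$ segments must serve every problem.

Always $T(M)\le U(M)$, and the ratio can be of order $M$. The classical minimax theorem does not close this gap. It produces a lottery over segmentations, and implementing that lottery directly multiplies the number of segments by the size of its support.

We show that doubling the number of segments nearly closes the gap. For every population,
$$
U(2M)\;\le\;C\,K\,T(M)\log\frac{4}{T(M)},
\tag{1}
$$
where $C$ is an absolute constant. Both sides refer to the same population. Any structure that makes the individual problems easy, such as clusters, low intrinsic dimension or a smooth gate, can therefore be exploited by one segmentation for all of them.

This connects segmentation with the comparison of statistical experiments. Segmenting for one given objective was formalized by Kleinberg, Papadimitriou and Raghavan (2004); see also Zhang and Misra (2022) and Aouad et al. (2023). If $\alpha(x)$ is read as a posterior over $K$ states, $U(M)$ is a prior-weighted deficiency of the best $M$-valued statistic (Blackwell, 1953; Le Cam, 1964). Earlier quantization results treat one criterion at a time. Kartowsky and Tal (2017) obtain the worst-case order $M^{-2/(K-1)}$ for mutual information, Bansal et al. (2026) study Kullback–Leibler distortion, and Dudley (1974) approximates one convex body. Omniprediction serves many losses with one predictor (Gopalan et al., 2022), but does not compete with the number of segments that a given population needs. The closest analogue in form is the theory of spanning trees crossed rarely by every hyperplane (Chazelle and Welzl, 1989; Har-Peled, 2009). We know of no earlier population-by-population comparison of $T$ and $U$. Concretely:

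- We prove (1), together with versions for $(1+\theta)M$ segments and for linear routing (Theorem 1).
- For finite populations, we give an algorithm that uses only linear programs and loses a further factor $O(K^2\log(2/\varepsilon))$ (Theorem 2).
- We show that extra segments are necessary, and that the dependence on $\theta$ is correct up to the logarithm (Proposition 1).
- For a known gate and context-independent logging, we bound the regret of hard segmentation fitted to logged outputs, uniformly over feasible sets (Corollary 1).

## 2 Problem Setup

### 2.1 Populations and decision libraries

Let $K\ge2$, let $\Delta\subset\mathbb R^K$ be the probability simplex, and let $Q=[-1,1]^K$. A *population* is any probability law of the gate vector $\alpha=\alpha(X)\in\Delta$.

A decision $d$ has a factor vector $z(d)$, and its score in context $x$ is
$$
w^\star(x)\cdot z(d)=\alpha(x)\cdot a(d),\qquad a(d)=\big(\beta_k\cdot z(d)\big)_{k\le K}.
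$$
The experts and the feasible set thus enter only through the set of vectors $a(d)$. We call any nonempty compact $A\subseteq Q$ a *library*, and write $h_A(p)=\max_{a\in A}p\cdot a$. Ranging over libraries covers all experts, any number of factors, and all compact feasible sets whose expert scores lie in $[-1,1]$.

### 2.2 Segmentations and target criterion

A segmentation is a measurable map $S:\Delta\to[M]$. The best common decision for a segment is the one optimal for its mean weight. The resulting regret is
$$
\operatorname{Reg}(S,A)=\mathbb E\,h_A(\alpha)-\mathbb E\,h_A\big(\mathbb E[\alpha\mid S]\big).
$$
Any other choice of one decision per segment has at least this regret. The two floors are
$$
T(M)=\sup_A\inf_S\operatorname{Reg}(S,A),\qquad U(M)=\inf_S\sup_A\operatorname{Reg}(S,A).
$$
The inner infimum in $T(M)$ is also the regret of the best menu of $M$ decisions from $A$, when each context takes its favorite.

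Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. For an accuracy $\varepsilon\in(0,1]$, put
$$
\mathcal T=\{2^j\varepsilon:\ j=0,1,\dots,\ 2^j\varepsilon\le2\},\qquad L=|\mathcal T|=\lfloor\log_2(2/\varepsilon)\rfloor+1 .
$$

## 3 Maximum-Volume Segmentation

### 3.1 Near-optimal decisions as a geometry on contexts

Let $B\subseteq2Q$ be a compact convex set with nonempty interior. We use it as an auxiliary feasible set. For $p\in\Delta$ and a temperature $t>0$, define
$$
F(B,p,t)=\int_B e^{(p\cdot b-h_B(p))/t}\,db .
$$
This is a smoothed volume of the decisions that are nearly optimal for $p$. Let $P_{p,t}$ be the probability law on $B$ with density proportional to the integrand, and set
$$
\|u\|_{p,t}^2=\operatorname{Var}_{b\sim P_{p,t}}(u\cdot b).
$$
The smoothed value function and its Bregman divergence are
$$
H_t(p)=t\log\Big(\frac1{\operatorname{vol}B}\int_Be^{p\cdot b/t}db\Big),\qquad
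D_t(p,v)=H_t(p)-H_t(v)-\nabla H_t(v)\cdot(p-v)\ge0 .
$$
Write $H=\sum_{t\in\mathcal T}H_t$ and $D=\sum_{t\in\mathcal T}D_t$.

**Lemma 1 (Tailored segments are small).** *There are absolute constants $\kappa_0\in(0,1]$ and $C_0$ such that, for every such $B$:*

1. *If $T(M)\le\varepsilon$, there are $v_1,\dots,v_M\in\Delta$ with $\mathbb E\min_mD(\alpha,v_m)\le6L\varepsilon$.*
2. *If $\kappa\le\kappa_0$, $D_t(p,v)\le\kappa t$ and $D_t(p',v)\le\kappa t$, then $\|p'-p\|_{p,t}\le C_0\sqrt\kappa\,t$.*

**Lemma 2 (Regret buys volume).** *Suppose $\|v-p\|_{p,t}\le t/7$. Let $A$ be any library, let $a_1\in A$ be optimal for $v$, and let $r=h_A(p)-p\cdot a_1$ be its regret at $p$. Then, for all $s\ge0$,*
$$
F(B+s\operatorname{conv}A,\,p,\,t)\ \ge\ \big(2-e^{-sr/t}\big)\,F(B,p,t).
$$

Sums of sets are Minkowski sums. Lemma 2 is the central step. If some library penalizes a merger that looks harmless under $B$, then adding a little of that library to $B$ increases the volume. Rescaling to restore the bound on scores costs only $K\log(1+s)$ in log-volume. At a volume maximizer, therefore, no library can impose a large penalty.

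This use of an extremal volume is in the spirit of Kiefer and Wolfowitz (1960). The local norm is the one behind the entropic barrier of Bubeck and Eldan (2015), and Lemma 1(2) is a form of self-concordance. We select segments by the filtering method of Lin and Vitter (1992).

### 3.2 Construction by linear programming

For computation we replace the local norm by a width:
$$
\operatorname{wd}_B(u;p,t)=\max\big\{u\cdot(b-b'):\ b,b'\in B,\ \ p\cdot b\ge h_B(p)-Kt,\ \ p\cdot b'\ge h_B(p)-Kt\big\}.
$$
Let the population have atoms $p_1,\dots,p_N$ with masses $\mu_i>0$, and round $\varepsilon$ up to a power of $1/2$. Start with $B=Q$ and tolerances $\tau_i=\varepsilon$. Call $i$ *active* if $\tau_i\le1$, and in that case let $t_i=\min\{t\in\mathcal T:t\ge\tau_i\}$.

1. **Group.** Scan the active points in nondecreasing order of $t_j$. Attach $j$ to an earlier center $i$ if $\operatorname{wd}_B(p_i-p_j;p_j,t_j)\le t_j/13$. If there is no such center, make $j$ a center.
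2. **Relax.** If there are more than $2M$ centers, choose $2M$ of them. Increase each of their tolerances $\tau_i$ by $\varepsilon/(N\mu_i)$, and return to Step 1.
3. **Audit.** Otherwise the groups form a segmentation $S$. Inactive points join any group, and a single group is used if no point is active. Find a library $A$ maximizing $\operatorname{Reg}(S,A)$. If this regret is at most $R=C_1K^3L^2\varepsilon$, output $S$. If not, replace $B$ by $B+(\varepsilon/2)\operatorname{conv}A$ and return to Step 1.

Here $C_1$ is a sufficiently large absolute constant. Step 2 resembles dual ascent for facility location (Jain and Vazirani, 2001).

## 4 Theory

All proofs are in Appendix A.

### 4.1 One segmentation nearly attains the tailored floor

**Theorem 1 (Approximate minimax theorem).** *Take any population on $\Delta$, and suppose that $T(M)\le\varepsilon$, where $0<\varepsilon\le1$.*

**A. Few extra segments.** *For every $\theta\in(0,1]$, some segmentation $S$ with at most $(1+\theta)M$ segments satisfies*
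$$
\sup_A\operatorname{Reg}(S,A)\le CKL\varepsilon/\theta .
$$

**B. Linear routing.** *There are at most $ML$ vectors $c_m\in\mathbb R^K$ such that the segmentation $S(p)=\arg\max_mc_m\cdot p$ satisfies*
$$
\sup_A\operatorname{Reg}(S,A)\le CKL\varepsilon .
$$

Part A with $\theta=1$ gives (1); the case $T(M)>1$ is trivial because regret never exceeds $2$. In particular, $T$ and $U$ have the same polynomial decay exponents for every population.

The theorem also removes shared randomness. Suppose that a randomly drawn $M$-segment rule, with the draw known to the solver, has expected regret at most $\varepsilon$ for each library. Then $T(M)\le\varepsilon$, so a deterministic rule that uses one more bit per context has regret $O(KL\varepsilon)$ for all libraries.

### 4.2 For finite populations, the segmentation can be computed

**Theorem 2 (Polynomial-time construction).** *Let the population have $N$ rational atoms with rational masses, and suppose that $T(M)\le\varepsilon$, where $0<\varepsilon\le1$. The algorithm of Section 3.2 runs in time polynomial in the input size and $1/\varepsilon$. It returns at most $2M$ segments with*
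$$
\sup_A\operatorname{Reg}(S,A)\le CK^3L^2\varepsilon .
$$

The running time is polynomial in $K$ as well as $N$. Because $T(M)\le U(M)$, this is also a bicriteria approximation algorithm for the best universal segmentation. The final audit certifies the regret of the output.

### 4.3 Extra segments are necessary

**Proposition 1 (Cost of a tight segment budget).** *For $1\le k\le M$, there is a two-expert population with $N=M+k$ atoms such that*
$$
T(M)\le\frac{12k}{N^3},\qquad U(M+k-1)\ge\frac1{N^2}.
$$

Taking $k=1$ gives $U(M)\ge M\,T(M)/12$, so (1) fails without extra segments. For $1/M\le\theta<1$, taking $k=\lfloor\theta M\rfloor+1$ shows that Theorem 1A must lose a factor of at least $1/(24\theta)$.

### 4.4 Finite-sample decision regret

Universal segments are useful even with one fixed solver, because the library depends on experts that have yet to be learned.

Suppose that the gate and the law of $X$ are known, and that $\|\beta_k\|_2\le1$. We observe $n$ independent records $(X,Z,Y)$ with
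$$
\Pr(Y=1\mid X,Z)=\sigma\big(w^\star(X)\cdot Z\big),
$$
where $\sigma$ is the logistic function. Assume that the logged factor vector $Z$ is independent of $X$, that $\|Z\|_2\le1$, and that $\mathbb E ZZ^\top\succeq\lambda I$ with $\lambda>0$.

**Corollary 1 (Hard segmentation from logs).** *Let $T(M)\le\varepsilon$ with $0<\varepsilon\le1$. On each segment from Theorem 1A with $\theta=1$, fit a logistic maximum-likelihood weight vector in the unit ball and pass it to the solver. Then*
$$
\mathbb E\sup_{\mathcal Z}\,\big(\text{mean regret on }\mathcal Z\big)\ \le\ \frac C\lambda\Big(KL\varepsilon+\sqrt{M/n}\Big),
$$
*where $\mathcal Z$ ranges over compact sets of factor vectors in the unit ball.*

*Suppose further that $X$ lies in the unit ball of $\mathbb R^q$, and that for every $a\in Q$ the gradient of $x\mapsto a\cdot\alpha(x)$ is bounded by $G$ and is $G$-Lipschitz on that ball. Then $T(M)\le CGM^{-2/q}$. For fixed $K$, $G$ and $\lambda$, a suitable $M$ gives regret $O(n^{-2/(q+4)}\log n)$ under every law of $X$.*

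For scalar contexts and such gates, the rate is $n^{-2/5}\log n$. Converting the $n^{-2/3}$ squared-error rate of Hu and Ahn (2026) into regret without a margin condition gives only $n^{-1/3}$.

## Appendix A. Proofs and scope clarifications

We use the following standard results.

- **Log-concavity** (Prékopa, 1973). Linear images of log-concave laws are log-concave. For a log-concave function $f$, the map $B\mapsto\log\int_Bf$ is concave under Minkowski averages of convex bodies.
- **Moment comparison** (Borell, 1974). A real log-concave variable satisfies $(\mathbb E|\xi|^j)^{1/j}\le Cj\,\mathbb E|\xi|$ for all $j\ge1$.
- **Compactness** (Schneider, 2014). Identified with their support functions, the nonempty compact convex subsets of $Q$ form a compact convex set $\mathcal K$ in the uniform norm on the unit sphere. Integrals of continuous functions over convex bodies are continuous in this topology.
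- **Fixed points** (Glicksberg, 1952). A correspondence from a nonempty compact convex subset of a Banach space to itself has a fixed point if it has a closed graph and nonempty convex values.

We also use two elementary properties of $F$. For nonempty compact convex $W$ and $s\ge0$,
$$
F(B+W,p,t)\ge F(B,p,t),\qquad F\Big(\frac B{1+s},p,t\Big)\ge(1+s)^{-K}F(B,p,t).
\tag{2}
$$
For the first, translate $B$ by a point of $W$ that is optimal for $p$. For the second, change variables and use $p\cdot b-h_B(p)\le0$.

### A.1 Proof of Lemma 1

**Part 1.** On $\Delta$ we have $|H_t|\le2$. The gradient $\nabla H_t(v)$ is the mean of $P_{v,t}$, so it lies in $2Q$. Hence
$$
c(v)=\nabla H(v)+\big(H(v)-v\cdot\nabla H(v)\big)\mathbf 1
$$
lies in $6LQ$. For $p\in\Delta$,
$$
D(p,v)=H(p)-c(v)\cdot p .
\tag{3}
$$
Thus $A_H=\{c(v)/(6L):v\in\Delta\}$ is a library, and $h_{A_H}=H/(6L)$ on $\Delta$. If a segmentation $S$ has segment means $v_m$, then
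$$
6L\operatorname{Reg}(S,A_H)=\mathbb E\,D(\alpha,v_S)\ge\mathbb E\min_mD(\alpha,v_m).
$$
Take the infimum over $S$. The right side is continuous on the compact set $\Delta^M$, so it attains a minimum of at most $6L\varepsilon$.

**Part 2.** Let $b\sim P_{v,t}$ have mean $\bar b$, and put
$$
\xi=(p-v)\cdot(b-\bar b)/t,\qquad \xi'=(p'-v)\cdot(b-\bar b)/t .
$$
Both variables are centered and log-concave, and $D_t(p,v)=t\log\mathbb Ee^\xi$.

We have $e^y\ge1+y+y_+^2/2$ and $\mathbb E\xi_+=\mathbb E|\xi|/2$. Therefore
$$
1+(\mathbb E|\xi|)^2/8\le\mathbb Ee^\xi\le e^\kappa\le1+2\kappa .
$$
So $\mathbb E|\xi|\le4\sqrt\kappa$, and likewise for $\xi'$. Moment comparison gives $\mathbb E(\xi'-\xi)^4\le C\kappa^2$. For small enough $\kappa_0$, it also gives $\mathbb Ee^{2\xi}\le2$, by summing the exponential series.

The density of $P_{p,t}$ with respect to $P_{v,t}$ is $e^\xi/\mathbb Ee^\xi\le e^\xi$. By Cauchy–Schwarz,
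$$
\|p'-p\|_{p,t}^2\le t^2\,\mathbb E\big[(\xi'-\xi)^2e^\xi\big]\le C\kappa t^2 .\qquad\square
$$

### A.2 Proof of Lemma 2

If $r=0$, the claim follows from (2). Otherwise let $a_0\in A$ be optimal for $p$, and put $f=a_1-a_0$. Then $p\cdot f=-r$ and $v\cdot f\ge0$, so
$$
(v-p)\cdot f\ge r .
\tag{4}
$$
The set $B+s\operatorname{conv}A$ contains $sa_0+B+[0,sf]$, and its support value at $p$ is $h_B(p)+s\,p\cdot a_0$. Hence
$$
F(B+s\operatorname{conv}A,p,t)\ge\int_{B+[0,sf]}e^{(p\cdot b-h_B(p))/t}\,db .
$$

Decompose $B$ into chords parallel to $f$. Write each chord as $b_0+(t/r)\,y f$ with $0\le y\le\ell$, and put $\gamma=1-e^{-\ell}$. Along the chord the integrand is proportional to $e^{-y}$.

Adding $[0,sf]$ extends the range of $y$ to $[0,\ell+sr/t]$. This multiplies the integral over the chord by $1+(1/\gamma-1)(1-e^{-sr/t})$. Averaging over the chord that contains $b\sim P_{p,t}$ gives
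$$
\frac{F(B+s\operatorname{conv}A,p,t)}{F(B,p,t)}\ge1+\big(\mathbb E[1/\gamma]-1\big)\big(1-e^{-sr/t}\big).
\tag{5}
$$

Given the chord, $y$ has density at most $1/\gamma$, so its variance is at least $\gamma^2/12$. By (4) and the law of total variance,
$$
\frac{t^2}{49}\ge\|v-p\|_{p,t}^2\ge\frac{t^2\,\mathbb E\gamma^2}{12}.
$$
Jensen's inequality now gives $\mathbb E[1/\gamma]\ge(\mathbb E\gamma^2)^{-1/2}\ge7/\sqrt{12}>2$. Substituting in (5) proves the lemma. $\square$

### A.3 Approximate minimax proof

Fix an absolute constant $\kappa\le\kappa_0$ with $C_0\sqrt\kappa\le1/7$, and put $\Lambda=(1+\theta)/\theta$. For Part B, take $\theta=1$. We consider the bodies $B=Q+W$ with $W\in\mathcal K$, and write $D^W$ for the corresponding divergence $D$.

**Step 1: choosing the body and the tolerances together.** The map $(W,p,v)\mapsto D^W(p,v)$ is continuous on a compact set. So there is a finite $\mathcal V\subset\Delta$ such that moving $v$ to a nearest point of $\mathcal V$ changes $D^W(p,v)$ by at most $\varepsilon$, for all $W$ and $p$.

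For $W\in\mathcal K$ and a probability law $\pi$ on $\mathcal V^M$, define
$$
\rho(p)=\mathbb E_{V\sim\pi}\min_mD^W(p,V_m),\qquad
\tau(p)=\varepsilon+\frac\Lambda\kappa\rho(p),\qquad
\omega_t(p)=\min\{t,\,(4\tau(p)-t)_+\}.
$$
These functions are jointly continuous in $(W,\pi,p)$, and
$$
\omega_t(p)=t\ \text{ if }t\le2\tau(p),\qquad \sum_{t\in\mathcal T}\omega_t(p)\le8\tau(p).
\tag{6}
$$

Map $(W,\pi)$ to the set of pairs $(W',\pi')$ such that

- $W'\in\mathcal K$ maximizes $\Psi(W')=\mathbb E\sum_{t\in\mathcal T}\omega_t(\alpha)\log F(Q+W',\alpha,t)$, with $\omega_t$ computed from $(W,\pi)$;
- $\pi'$ minimizes $\mathbb E\,\mathbb E_{V\sim\pi'}\min_mD^W(\alpha,V_m)$.

Both objectives are jointly continuous in all their arguments. The first is concave in $W'$, by log-concavity and the linearity of support functions. The second is linear in $\pi'$. The correspondence therefore has a closed graph and nonempty convex values, so it has a fixed point $(W,\pi)$.

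Fix this point and set $B=Q+W$. By Lemma 1(1) and the choice of $\mathcal V$, we have $\mathbb E\rho(\alpha)\le(6L+1)\varepsilon$. Hence
$$
\mathbb E\,\tau(\alpha)\le CL\varepsilon/\theta .
\tag{7}
$$
Call $p$ *active* if $\tau(p)\le1$. For active $p$, put $t(p)=\min\{t\in\mathcal T:t\ge\tau(p)\}$, so that $t(p)\le2\tau(p)$. Regret never exceeds $2$, so inactive points contribute at most $2\,\mathbb E\tau(\alpha)$ to the regret of any rule.

**Step 2: nearby centers serve every library.** Let $p\mapsto v(p)$ be a measurable assignment to finitely many centers. Let $\Omega$ be a measurable set of active points on which
$$
\|v(p)-p\|_{p,t(p)}\le t(p)/7 .
\tag{8}
$$
Take any library $A$. Choose an optimal decision for each center, and let $r(p)$ be the regret at $p$ of the decision chosen for $v(p)$.

For $s>0$, the set $W_s=(W+s\operatorname{conv}A)/(1+s)$ belongs to $\mathcal K$, and
$$
Q+W_s=\frac{B+s\operatorname{conv}A+sQ}{1+s}.
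$$
Apply (2) to every term of $\Psi$. Apply Lemma 2 as well to the terms with $\alpha\in\Omega$ and $t=t(\alpha)$. With (6), this gives
$$
0\ge\Psi(W_s)-\Psi(W)\ge
\mathbb E\Big[\mathbf 1_\Omega\,t(\alpha)\log\big(2-e^{-sr(\alpha)/t(\alpha)}\big)\Big]-8K\log(1+s)\,\mathbb E\tau(\alpha).
$$
Divide by $s$ and let $s\downarrow0$. The integrand divided by $s$ lies in $[0,2]$ and tends to $\mathbf 1_\Omega\,r(\alpha)$. Therefore, for every library,
$$
\mathbb E[\mathbf 1_\Omega\,r(\alpha)]\le8K\,\mathbb E\tau(\alpha).
\tag{9}
$$

It remains to find few centers that satisfy (8). For active $p$, define
$$
\mathcal N(p)=\{v\in\mathcal V:\ D(p,v)\le\kappa\,t(p)\}.
$$
Since $\kappa t(p)>\Lambda\rho(p)$, Markov's inequality gives
$$
\Pr_{V\sim\pi}\big(V_m\in\mathcal N(p)\text{ for some }m\big)\ge1-\frac1\Lambda=\frac1{1+\theta}.
\tag{10}
$$

**Step 3: Part A.** Select active points $p_1,p_2,\dots$ in turn. A point $p$ is eligible if $\mathcal N(p)$ is disjoint from the sets $\mathcal N(p_i)$ already selected. Always select an eligible point with the smallest value of $t(p)$; this is possible because $\mathcal T$ is finite.

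An $M$-tuple meets at most $M$ disjoint sets. By (10), the process therefore stops after at most $(1+\theta)M$ selections.

Assign each active $p$ to the first $p_i$ for which $\mathcal N(p_i)$ meets $\mathcal N(p)$. This rule is measurable. The point $p$ was eligible when $p_i$ was selected, so $t(p_i)\le t(p)$. For $v$ in the intersection,
$$
D_{t(p)}(p,v)\le D(p,v)\le\kappa t(p),\qquad D_{t(p)}(p_i,v)\le D(p_i,v)\le\kappa t(p).
$$
Lemma 1(2) gives (8) with $v(p)=p_i$.

Put the inactive points in any one segment, and use a single segment if no point is active. By (7) and (9), the regret is at most $(8K+2)\,\mathbb E\tau(\alpha)\le CKL\varepsilon/\theta$ for every library.

**Step 4: Part B.** Draw $L$ independent tuples from $\pi$, and use all their entries as centers. By (10), a given set $\mathcal N(p)$ is missed with probability at most $2^{-L}\le\varepsilon$. Fix a draw for which the missed active points have total mass at most $\varepsilon$.

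Route $p$ to a center $v(p)$ that minimizes $D(p,v)$, breaking ties by index. By (3), this is the linear rule $\arg\max_vc(v)\cdot p$.

If $p$ is active and not missed, then $D(p,v(p))\le\kappa t(p)$. Lemma 1(2), applied with $p'=v=v(p)$, gives (8). The regret is therefore at most $(8K+2)\,\mathbb E\tau(\alpha)+2\varepsilon\le CKL\varepsilon$ for every library. This proves Theorem 1. $\square$

### A.4 Polynomial-time construction proof

**Lemma 3 (Widths and local norms).** *The width does not decrease when a nonempty compact convex set is added to $B$. Moreover,*
$$
\|u\|_{p,t}/\sqrt3\ \le\ \operatorname{wd}_B(u;p,t)\ \le\ 7K\|u\|_{p,t}.
$$

*Proof.* Write $\delta(b)=h_B(p)-p\cdot b$, and call $\{b\in B:\delta(b)\le Kt\}$ the cap. The cap of $B+W$ contains a translate of the cap of $B$, which proves monotonicity.

For the left inequality, let $b_0\in B$ be optimal for $p$. Shrinking $b$ toward $b_0$ until it enters the cap shows that
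$$
|u\cdot(b-b_0)|\le\operatorname{wd}_B(u;p,t)\,\max\{1,\delta(b)/(Kt)\}.
$$
Take $b\sim P_{p,t}$ and condition on its ray from $b_0$. Then $\delta(b)/t$ is either zero or a Gamma$(K,1)$ variable truncated from above. Hence $\mathbb E\delta(b)^2\le K(K+1)t^2$, and $\|u\|_{p,t}^2\le3\operatorname{wd}_B(u;p,t)^2$.

For the right inequality, let $b_1$ lie in the cap. Let $b\sim P_{p,t}$ have mean $\bar b$, and put $b'=b+(b_1-b)/K\in B$. This map has Jacobian $(1-1/K)^K\ge1/4$, and $\delta(b')\le\delta(b)+t$. So the density of $b'$ is at most $4e$ times that of $P_{p,t}$. Consequently
$$
|u\cdot(b_1-\bar b)|/K=|\mathbb E\,u\cdot(b'-\bar b)|\le\sqrt{4e}\,\|u\|_{p,t}.
$$
Since $2\sqrt{4e}<7$, the claim follows. $\square$

*Proof of Theorem 2.* Put $s=\varepsilon/2$, so that $1/s$ is an integer. Consider the run up to and including its $(1/s)$-th enlargement of $B$, if that occurs. Throughout this period $B\subseteq2Q$.

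**The tolerances stay small.** Fix a moment in this period. Apply Lemma 1(1) to the current $B$, and put $\ell_i=\min_mD(p_i,v_m)$. Then $\sum_i\mu_i\ell_i\le6L\varepsilon$. Choose $\kappa'=c/K^2\le\kappa_0$ so that $7KC_0\sqrt{\kappa'}\le1/13$.

Consider any earlier Relax step. Call one of its $2M$ centers *served* if $\ell_i\le\kappa'\tau_i$, where $\tau_i$ is the tolerance just before that step.

Two served centers cannot have the same nearest point $v_m$. Suppose that $i$ and $j$ did, with $i$ scanned first, so that $t_i\le t_j$. Lemmas 1(2) and 3 would give $\operatorname{wd}_B(p_i-p_j;p_j,t_j)\le t_j/13$ for the current $B$. By monotonicity the same bound held at that earlier step, so $j$ would not have become a center.

At least half of all increments therefore went to unserved centers. The increments that $i$ received while unserved raised $\mu_i\tau_i$ by at most $\mu_i\ell_i/\kappa'+\varepsilon/N$ in total. Hence
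$$
\sum_i\mu_i\tau_i\le\varepsilon+2\Big(\frac{6L\varepsilon}{\kappa'}+\varepsilon\Big)=:E\le CK^2L\varepsilon .
\tag{11}
$$
Each Relax step adds $2M\varepsilon/N$ to the left side, so there are $O(K^2LN)$ such steps.

**An audit succeeds.** Suppose that $1/s$ enlargements occur, and let $\bar\tau_i$ be the tolerances at the last one. Define
$$
\Phi(B)=\sum_i\mu_i\sum_{t\in\mathcal T,\ t\le2\bar\tau_i}t\log F(B,p_i,t).
$$
By (11), the coefficients sum to at most $4E$. We have $F(B,p,t)\le4^K$, and integrating over $[1-t,1]^K$ gives $F(Q,p,t)\ge t^K/e$. So $\Phi$ increases by at most $CKLE$ in total.

At a failed audit, choose an optimal decision in $A$ for each center, and let $r_i$ be the resulting regret at $p_i$. (If there is no center, use any decision.) Then $\sum_i\mu_ir_i>R$, and the inactive points contribute at most $2E$ to this sum.

For active points, Lemma 3 and $\sqrt3/13<1/7$ show that Lemma 2 applies at temperature $t_i\le2\bar\tau_i$. Also $sr_i/t_i\le1$, and $\log(2-e^{-y})\ge y/3$ on $[0,1]$. By (2), no other term of $\Phi$ decreases. So each enlargement increases $\Phi$ by at least $s(R-2E)/3$.

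After $1/s$ enlargements we obtain $(R-2E)/3\le CKLE$. This is false when $C_1$ is large enough, so the algorithm stops earlier.

**Each step takes polynomial time.** Let $\bar p_m$ be the segment means. The audit is the linear program
$$
\max_{a_i,b_m\in Q}\ \sum_i\mu_i\,p_i\cdot(a_i-b_{S(p_i)})
\quad\text{subject to}\quad
\bar p_m\cdot b_m\ge\bar p_m\cdot a_i,\ \ \bar p_m\cdot b_m\ge\bar p_m\cdot b_{m'}\quad\text{for all }i,m,m'.
$$
Every library gives a feasible point whose value is its regret. Conversely, every feasible point gives the library $\{a_i\}\cup\{b_m\}$, whose regret is at least that value.

The data of this program depend only on the input and on $S$, so its solutions can be taken to have polynomial bit length. The body $B$ is the sum of $Q$ and at most $2/\varepsilon$ scaled convex hulls of these libraries. Support values and widths are therefore also linear programs of polynomial size. $\square$

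### A.5 Proof of Proposition 1

Let $\alpha=(y,1-y)$, with $y$ uniform on $\{1/N,2/N,\dots,1\}$.

With $N-1$ segments, two atoms share a segment. Let $\bar y$ be their midpoint, and use the two decisions with scores $\pm(y-\bar y)$. Whichever decision the segment takes, one of the two atoms has regret at least $1/N$. Hence $U(N-1)\ge1/N^2$.

Now fix a library and an optimal decision for each atom. As functions of $y$, the scores of these decisions have slopes $-2\le g_1\le\dots\le g_N\le2$. Giving atom $2j$ the decision of atom $2j-1$ adds at most $(g_{2j}-g_{2j-1})/N^2$ to the mean regret.

These $\lfloor N/2\rfloor\ge k$ costs sum to at most $4/N^2$. Merging the $k$ cheapest pairs leaves $M$ segments and costs at most $4k/(N^2\lfloor N/2\rfloor)\le12k/N^3$. $\square$

### A.6 Proof of Corollary 1

Let $u=\sup_A\operatorname{Reg}(S,A)\le CKL\varepsilon$. Let segment $m$ have mass $\nu_m$, mean weight $\bar w_m$, fitted weight $\hat w_m$, and variance $V_m=\mathbb E[\|w^\star-\bar w_m\|_2^2\mid S=m]$. For every $\mathcal Z$, the mean regret is at most
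$$
u+2\sum_m\nu_m\|\hat w_m-\bar w_m\|_2 .
$$
The library $\{\frac23(\beta_k\cdot g-\|g\|_2^2/2)_{k\le K}:\|g\|_2\le1\}$ has value $\|w^\star\|_2^2/3$. Hence $\sum_m\nu_mV_m\le3u$.

Condition on the number $n_m\ge1$ of records in segment $m$. Let $\hat g$ be the gradient at $\bar w_m$ of their average logistic loss. Expand $\sigma$ around $\bar w_m\cdot Z$. The linear term has mean zero because $Z$ is independent of $X$, and $|\sigma''|\le1/10$. Therefore
$$
\mathbb E\|\hat g\|_2\le V_m/20+n_m^{-1/2}.
$$

By Markov's inequality in the Frobenius norm, the empirical second-moment matrix of $Z$ is at least $\lambda I/2$ except with probability $2/(\lambda\sqrt{n_m})$. On that event the loss is $\lambda/12$-strongly convex on the unit ball, because $\sigma'\ge1/6$ on $[-1,1]$. First-order optimality then gives $\|\hat w_m-\bar w_m\|_2\le12\|\hat g\|_2/\lambda$. Off that event, or if $n_m=0$, the distance is at most $2$. Thus
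$$
\mathbb E\big[\|\hat w_m-\bar w_m\|_2\mid n_m\big]\le\frac C\lambda\Big(V_m+\frac1{\sqrt{n_m+1}}\Big).
$$
Finally, $\mathbb E(n_m+1)^{-1}\le1/(n\nu_m)$ and $\sum_m\sqrt{\nu_m}\le\sqrt{2M}$. Since $\lambda\le1$, this proves the first claim.

The second claim adapts the argument of Dudley (1974). Fix a library and let $a(x)$ be optimal at $x$. Let $g(x)$ be the gradient of $a(x)\cdot\alpha(\cdot)$ at $x$, and put $y(x)=2x+g(x)/G$. Using the optimality of $a(x')$ at $x'$, the regret of $a(x')$ at $x$ is at most
$$
\big(a(x)-a(x')\big)\cdot\big(\alpha(x)-\alpha(x')\big)
\le\big(g(x)-g(x')\big)\cdot(x-x')+G\|x-x'\|_2^2
\le\frac G4\|y(x)-y(x')\|_2^2 .
$$
The points $y(x)$ lie in a ball of radius $3$, which can be covered by $M$ sets of diameter $CM^{-1/q}$. Choosing one decision for each occupied set gives a menu with regret at most $CGM^{-2/q}$. Taking $M=\lceil n^{q/(q+4)}\rceil$ gives the stated rate. $\square$

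### A.7 Scope

The benchmark $T(M)$ is the tailored regret of the hardest library. The results do not compare each library with its own tailored optimum, which is zero for any library with at most $M$ decisions. Libraries that vary with the context are not covered. Theorem 1 is an existence result; the algorithmic guarantee is the weaker one of Theorem 2. We do not know whether the factors $K$ and $L$ in Theorem 1 are necessary.
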